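# A UNIVERSAL WORST CASE FOR ALTERNATED INERTIA AND RECURRENT RELAXATION OF SELF-ADAPTIVE GRADIENT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternated inertia, short steps and random relaxation are used to speed up gradient methods with self-adaptive stepsizes. We determine their worst-case order on nonlinear problems. Consider relaxation parameters in $[0,K]$ such that, among any $m$ consecutive ones, at least one is at least $\delta$. For each horizon $T$, we construct a single polyhedral split feasibility problem of dimension $O(T)$ on which the Polyak-type stepsize leaves a normalized squared residual of order $1/T$ for all such parameters, even if they are chosen with full knowledge of the problem. For relaxations in $[0,2]$ of the exact line search that visit $[\delta,2-\delta]$ equally often, we construct a single smooth strongly convex function with condition number $O(T)$ on which $T$ steps do not bring the distance to the minimizer below half its initial value. The constants depend only on $m$, $\delta$ and $K$. For uniformly random relaxation, both bounds hold with high probability up to an arbitrarily small power of $T$.

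**Keywords.** Alternated inertia; Split feasibility problem; Polyak stepsize; Relaxed steepest descent; Lower bound.

## 1. Introduction

Let $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be nonempty closed convex sets, and let $A$ be an $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find } x^*\in C \text{ with } Ax^*\in Q. \tag{1.1}$$

Put $r(x)=(I-P_Q)Ax$. Byrne's CQ algorithm [2] is the projected gradient method for $\frac12\|r(x)\|^2$, and its stepsize depends on $\|A\|$. López et al. [3] removed this dependence with a stepsize of Polyak's type [4]. For $C=\mathbb R^N$, their iteration is

$$x^{k+1}=x^k-\theta_k\,p(x^k),\qquad p(x)=\frac{\|r(x)\|^2}{\|A^Tr(x)\|^2}A^Tr(x), \tag{1.2}$$

where $\theta_k$ is a relaxation parameter. For constant $\theta_k\in(0,2)$, the iterates are Fejér monotone and the best squared residual after $T$ steps is $O(1/T)$. Nesterov's method [5] attains $O(1/T^2)$, but is not Fejér monotone in general.

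Alternated inertia [6, 7, 8] aims to gain speed while keeping the even iterates monotone. Dong, Liu, Zhong and Zhang [9] combined it with a projection and contraction step. Let $C_k\supset C$ and $Q_k\supset Q$ be the half-spaces obtained by linearizing, at $w^k$ and $Aw^k$, convex functions whose zero sublevel sets are $C$ and $Q$. Let $F=(I-P_{C_k})+A^T(I-P_{Q_k})A$.

**Algorithm 1.1** ([9]). Fix $\gamma\in(0,2)$ and a closed convex set $X$ containing a solution. Put $w^k=x^k$ for even $k$, and $w^k=x^k+\alpha_k(x^k-x^{k-1})$ for odd $k$. With a nonincreasing self-adaptive stepsize $\lambda_k>0$, compute

$$y^k=P_X(w^k-\lambda_kF(w^k)),\qquad d^k=w^k-y^k-\lambda_k(F(w^k)-F(y^k)),$$

$$\rho_k=\frac{\langle w^k-y^k,d^k\rangle+\lambda_k(\|(I-P_{C_k})y^k\|^2+\|(I-P_{Q_k})Ay^k\|^2)}{\|d^k\|^2}.$$

Set $x^{k+1}=w^k-\gamma\rho_kd^k$ (version I) or $x^{k+1}=P_X(w^k-\gamma\rho_k\lambda_kF(y^k))$ (version II).

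They proved convergence and reported numerical gains. In a basic special case, Algorithm 1.1 is exactly (1.2) with $\theta_k$ alternating between $\gamma$ and $(1+\alpha_k)\gamma$; see Example 4.1. This raises the question of whether a good choice of relaxation parameters can improve the order of convergence. The same question arises for relaxed steepest descent on a smooth convex function $f$:

$$x^{k+1}=x^k-\theta_kh_k^*\nabla f(x^k),\qquad h_k^*=\arg\min_{h\ge0}f(x^k-h\nabla f(x^k)). \tag{1.3}$$

There are good reasons to expect that it can. Even when $\theta_k$ is bounded, the stepsizes in (1.2) and (1.3) can be arbitrarily long, and long steps alone accelerate gradient descent on all smooth convex functions [10]. Adaptive and randomized stepsizes improve on this further [11, 12]. On quadratics, large gains are observed in (1.3) when $\theta_k$ is drawn at random from $(0,2)$, as proposed by Raydan and Svaiter [13], or when short steps are inserted between exact ones [14]; see also [15].

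The known lower bounds do not settle the question. Those in [16, 17] concern a constant relaxation and rest on a zigzag that a change of $\theta_k$ can break. Those in [18, 19, 20] concern predetermined stepsizes, and leave room for acceleration.

We give a negative answer whenever the relaxation parameters are bounded and return to a fixed size with bounded gaps. The remaining parameters may be zero or arbitrarily small.

- One SFP forces the order $1/T$ in (1.2) for all such sequences at once (Theorem 3.1). This covers alternated inertia with any bounded parameters $\alpha_k\ge-1$.
- One strongly convex function with condition number $\kappa$ forces $\Omega(\kappa)$ iterations in (1.3) for all sequences in $[0,2]$ that return with bounded gaps to a fixed compact subinterval of $(0,2)$ (Theorem 3.2).
- The method of Raydan and Svaiter needs $\kappa^{1-o(1)}$ iterations, with high probability, on some smooth strongly convex functions. An analogous bound holds for (1.2) (Theorem 3.3).

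In all three results, the problem depends on the horizon and its dimension grows with it.

Our problems are smoothed maxima of affine pieces that become active one after another, as in [21, 22]. The idea of letting a step raise a later piece also appears in lower bounds for the last iterate [18, 23]. The new difficulty is that small steps can leave pieces behind, and these can later absorb the large steps. We overcome it by making nearby pieces positively correlated and distant pieces negatively correlated.

Section 2 contains three elementary lemmas. Section 3 gives the construction and the theorems. Section 4 applies them to specific algorithms, and Section 5 concludes.

## 2. Preliminaries

We write $\Gamma$ for the solution set of (1.1), and set $p(x)=0$ if $r(x)=0$. For a vector $\ell$, $\max\ell$ is its largest coordinate. Inequalities between vectors are coordinatewise.

**Definition 2.1.** A finite or infinite real sequence is *$(m,\delta)$-recurrent* if, among any $m$ consecutive terms, at least one is $\ge\delta$.

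The first lemma is the standard upper bound.

**Lemma 2.1.** *Let $C=\mathbb R^N$, $x^*\in\Gamma$ and $\theta_k\in[0,2]$. If $\{\min(\theta_k,2-\theta_k)\}$ is $(m,\delta)$-recurrent and $T\ge m$, then (1.2) satisfies*

$$\min_{k<T}\|r(x^k)\|^2\le\frac{\|A\|^2\|x^0-x^*\|^2}{\delta\lfloor T/m\rfloor}.$$

*Proof.* The characterization of projections gives $\langle A^Tr(x),x-x^*\rangle\ge\|r(x)\|^2$. Hence

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\theta_k(2-\theta_k)\|r(x^k)\|^2/\|A\|^2.$$

Sum over $k$ and use $\theta(2-\theta)\ge\min(\theta,2-\theta)$. □

The next two lemmas describe two smoothings of $\max\ell$, where $\ell=(\ell_0,\dots,\ell_n)$ and $\sigma>0$.

**Lemma 2.2.** *Let*

$$Q=\{(\xi,z)\in\mathbb R\times\mathbb R^{n+1}:\ \xi+\sqrt\sigma\,z_i\le0\ \text{ for all } i\}. \tag{2.1}$$

*If $\xi+\max\ell>0$, then $(I-P_Q)(\xi,\ell/\sqrt\sigma)=\nu(1,\sqrt\sigma\,\pi)$ for some $\nu>0$ and some probability vector $\pi$. Moreover,*

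$$\xi+\max\ell-\sigma\nu\le\nu\le\xi+\max\ell,$$

*and $\ell_i\ge\max\ell-\sigma\nu$ whenever $\pi_i>0$.*

*Proof.* The residual is a nonzero nonnegative combination of the constraint normals, so it has the stated form. Feasibility of the projection gives $\ell_i\le\nu-\xi+\sigma\nu\pi_i$ for all $i$. By complementarity, equality holds when $\pi_i>0$. All the inequalities follow. □

**Lemma 2.3.** *Let*

$$\phi(\ell)=\max\Big\{\langle\pi,\ell\rangle-\frac\sigma4\|\pi\|^2:\ \pi\ge0,\ \sum_i\pi_i\le1\Big\}. \tag{2.2}$$

*Then $\phi$ is convex, $\nabla\phi$ is $(2/\sigma)$-Lipschitz, and $0\le\phi(\ell)\le\max(0,\max\ell)$. If $\max\ell>\sigma/2$, then $\pi=\nabla\phi(\ell)$ is a probability vector, and $\ell_i>\max\ell-\sigma/2$ whenever $\pi_i>0$.*

*Proof.* The function $\phi$ is the conjugate of a $(\sigma/2)$-strongly convex function, so its gradient is the maximizer in (2.2) and is $(2/\sigma)$-Lipschitz. The bounds on $\phi$ are immediate. The maximizer is $\pi_i=\frac2\sigma(\ell_i-\lambda)_+$, where $\lambda\ge0$, and $\lambda=0$ unless $\sum_i\pi_i=1$. Since $\pi_i\le1$, we have $\lambda\ge\max\ell-\sigma/2$. This proves the last assertion. □

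## 3. Main Results

For the SFP we treat an extension of (1.2) that may also reuse earlier directions:

$$x^{k+1}=x^k-\sum_{j=0}^k\theta_{kj}\,p(x^j),\qquad 0\le k<T. \tag{3.1}$$

Fix integers $m,m_0\ge1$ and numbers $\delta,\delta_0\in(0,1]$ and $K\ge1$. Call a sequence *admissible* if it is both $(m,\delta)$-recurrent and $(m_0,\delta_0)$-recurrent.

**Assumption 3.1.**

(i) In (3.1), $\theta_{kj}\ge0$, $\sum_{k\ge j}\theta_{kj}\le K$ for every $j$, and $\{\theta_{kk}\}$ is admissible.

(ii) In (1.3), $\theta_k\in[0,2]$ and $\{\min(\theta_k,2-\theta_k)\}$ is admissible.

Our bounds hold with

$$c=\delta^2\Lambda^{-C_m},\qquad \Lambda=2Km_0\delta_0^{-1}\log(e/\delta), \tag{3.2}$$

where $C_m$ is a sufficiently large constant depending only on $m$.

**Remark 3.1.** Nothing is assumed about how the parameters are produced. The second recurrence condition is needed only for Theorem 3.3. Elsewhere one may take $(m_0,\delta_0)=(m,\delta)$.

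We now build the affine pieces. Given $\zeta,\zeta_0\in(0,1]$, $H\ge1$ and an integer $T\ge1$, define

$$J=2^{m+1},\quad R=2J+2+\lceil\log_2(1/\zeta)\rceil,\quad W=(m_0+1)R,\quad n=(T+1)R,$$

$$\beta=1-\frac1W,\quad \varepsilon=\frac{\zeta_0}{24mHW^2},\quad \omega=\zeta\varepsilon^{2J},\quad \sigma=\frac{\omega\zeta_0}{12W},\quad \bar b=2\omega mHW.$$

Since $J\ge4$, these definitions give

$$\sigma=\varepsilon\bar b<\omega\le\bar b\le\varepsilon^7,\qquad 8J\varepsilon\le1,\qquad 2mH\varepsilon^{R-1}\le\sigma. \tag{3.3}$$

Let $G$ be the matrix

$$G_{il}=\varepsilon^{|i-l|}-\omega\beta^{|i-l|},\qquad 0\le i,l\le n.$$

We have $\sum_{i\in\mathbb Z}\beta^{|i|}\le2W$, so Gershgorin's theorem yields $\frac12I\preceq G\preceq2I$. Choose $a_0,\dots,a_n\in\mathbb R^{n+1}$ with Gram matrix $G$, and write $a(t)=\sum_it_ia_i$. Note that $\|a_i\|\le1$.

For $t\ge0$, a *level vector for $t$* is a vector $\ell\le-Gt$ with $\ell_i=-(Gt)_i$ whenever $t_i=0$. An index $i$ is *active* for $\ell$ if $\ell_i\ge\max\ell-\sigma$.

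The following lemma is the heart of the paper. It says that no admissible strategy can make many pieces active at once.

**Lemma 3.1.** *Let $0\le k\le T$ and $t^0=(1,0,\dots,0)$. For $j<k$, let*

$$t^{j+1}=t^j+\sum_{l=0}^j\tau_{jl}\pi^l,$$

*and suppose that the following hold.*

(a) *$\tau_{jl}\ge0$, $\sum_j\tau_{jl}\le H$ for every $l$, and $\{\tau_{jj}\}_{j<k}$ is both $(m,\zeta)$-recurrent and $(m_0,\zeta_0)$-recurrent.*

(b) *Each $\pi^j$ is a probability vector supported on the active indices of a level vector for $t^j$.*

*Then $-(Gt^k)_i\le\bar b$ for all $i$. Every level vector $\ell$ for $t^k$ satisfies $\max\ell\ge2\sigma$ and has at most $J$ active indices.*

*Proof.* For every integer $i\ge0$, put

$$d_i^j=\sum_lt_l^j\varepsilon^{|i-l|},\qquad b_i^j=\omega\sum_lt_l^j\beta^{|i-l|}.$$

Thus $-(Gt^j)_i=b_i^j-d_i^j$ for $i\le n$. Define two indices:

- $u_j$ is the least $i$ with $d_i^j<\bar b$;
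- $v_j$ is the least $i$ such that $d_i^j\le\sigma$ and $t_l^j=0$ for all $l\ge i$.

Both are nondecreasing in $j$, and $g_j:=v_j-u_j\ge0$. We prove by induction on $k$ that

$$g_k+2\le J,\qquad v_k\le(k+1)R,\qquad \text{all active indices at time } k \text{ lie in } [u_k,v_k]. \tag{3.4}$$

Initially $d_i^0=\varepsilon^i$. By (3.3), $2\le v_0\le R$. For $i\le v_0-2$ we have $\varepsilon^i>\sigma/\varepsilon=\bar b$, so $u_0\ge v_0-1\ge1$ and $g_0\le1$. Now suppose that (3.4) holds at all times $j<k$; this is vacuous for $k=0$.

*Step 1: the effect of one step.* Fix $j<k$. The increment $\Delta=t^{j+1}-t^j$ is supported in $[0,v_j]$. Put $S=\sum_l\Delta_l\varepsilon^{v_j-l}$. The triangle inequality gives

$$d_i^{j+1}-d_i^j\ge S\varepsilon^{|i-v_j|},\qquad\text{with equality for } i\ge v_j. \tag{3.5}$$

Let $q$ be the least nonnegative integer with $S\varepsilon^q\le\sigma$. At $i=v_j+q+1$ we have $d_i^{j+1}\le2\varepsilon\sigma\le\sigma$. Therefore

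$$v_{j+1}\le v_j+q+1. \tag{3.6}$$

If $q\le g_j+1$, then (3.6) gives $g_{j+1}\le2g_j+2$.

If $q\ge g_j+2$, then every $i\in[u_j,v_j+q-2]$ satisfies $|i-v_j|\le q-2$. For such $i$, (3.5) and the minimality of $q$ give

$$d_i^{j+1}\ge S\varepsilon^{q-2}>\sigma/\varepsilon=\bar b.$$

Hence $u_{j+1}\ge v_j+q-1$, and so

$$g_{j+1}\le2,\qquad u_{j+1}>v_j. \tag{3.7}$$

In both cases, $g_{j+1}+2\le2(g_j+2)$.

Suppose that $\tau_{jj}\ge\zeta$. Since $\pi^j$ is supported in $[u_j,v_j]$, we have $S\ge\zeta\varepsilon^{g_j}$. Consequently,

$$S\varepsilon^{g_j+1}\ge\zeta\varepsilon^{2J}=\omega>\sigma.$$

Thus $q\ge g_j+2$, and (3.7) holds.

*Step 2: the gap and the total movement.* At most $m-1$ consecutive steps have $\tau_{jj}<\zeta$. Step 1 therefore gives $g_k+2\le4\cdot2^{m-1}=J$.

Next, let $i$ belong to the support of $\pi^j$, so that $i\le v_j$. If $j+m<k$, then one of the steps $j,\dots,j+m-1$ satisfies (3.7). Hence $u_{j+m}>i$, and $i$ belongs to no support from time $j+m$ on. So each index belongs to at most $m$ supports, and the index $0$ belongs to none. By (a),

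$$t_i^k\le mH\quad\text{and hence}\quad b_i^k\le\bar b\qquad\text{for all } i. \tag{3.8}$$

This proves $-(Gt^k)_i\le\bar b$. It also shows that $S\le2mH$ in Step 1, so $q\le R-1$ by (3.3). Thus $v_{j+1}\le v_j+R$ for all $j<k$, and $v_k\le(k+1)R\le n$.

*Step 3: the active indices.* Write $v=v_k$. We claim that $t^k$ has mass at least $\zeta_0$ within distance $W$ of $v$.

If $k<m_0$, this follows from $t^k_0=1$ and $v\le m_0R$. Otherwise $\tau_{jj}\ge\zeta_0$ for some $j\in[k-m_0,k-1]$. The support of $\pi^j$ lies within distance $m_0R+J\le W$ of $v$, which proves the claim. Since $\beta^W\ge1/4$, we obtain

$$b_v^k\ge\omega\zeta_0/4=3W\sigma.$$

Let $\ell$ be a level vector for $t^k$. As $t_v^k=0$,

$$\ell_v=b_v^k-d_v^k\ge b_v^k-\sigma\ge2\sigma.$$

For $i>v$ we have

$$\ell_i\le b_i^k\le\beta b_v^k\le b_v^k-3\sigma\le\ell_v-2\sigma.$$

For $i<u_k$, (3.8) gives $\ell_i\le b_i^k-d_i^k\le0\le\ell_v-2\sigma$. Thus all active indices lie in $[u_k,v_k]$, which has fewer than $J$ elements. This proves (3.4) and the lemma. □

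**Theorem 3.1.** *For every $T\ge1$ there are $N,M\le T/c$, a nonzero matrix $A$, a polyhedral cone $Q\subset\mathbb R^M$ and a point $x^0\ne0$ with the following property. For the SFP with $C=\mathbb R^N$, which has the solution $0$, every sequence generated by (3.1) under Assumption 3.1 (i) satisfies*

$$\|r(x^k)\|^2\ge c\,\frac{\|A\|^2\|x^0\|^2}{T},\qquad 0\le k\le T. \tag{3.9}$$

*Proof.* Use the construction with $\zeta=\delta/12$, $\zeta_0=\delta_0/12$ and $H=4JK$. Put $\eta^2=1/(4TH)$. For $x=(s,y)\in\mathbb R\times\mathbb R^{n+1}$, define

$$Ax=(\eta s,\ \ell(y)/\sqrt\sigma),\qquad \ell_i(y)=\langle a_i,y\rangle.$$

Let $Q$ be the cone (2.1), and let $x^0=(1/(2\eta),-a_0)$. Then

$$\|A\|^2\le2/\sigma,\qquad \|x^0\|^2\le TH+1\le2TH. \tag{3.10}$$

We show by induction that $y^k=-a(t^k)$, where $t^0,\dots,t^k$ satisfy the hypotheses of Lemma 3.1, and that

$$\xi_k:=\eta s^k=\frac12-\eta^2\sum_{j<k}\sum_{l\le j}\tau_{jl}. \tag{3.11}$$

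This is clear for $k=0$. Suppose that it holds for some $k\le T$. Then $\xi_k\in[1/4,1/2]$, and $\ell=\ell(y^k)=-Gt^k$ is a level vector for $t^k$. Lemma 3.1 gives $2\sigma\le\max\ell\le\bar b\le1/2$. By Lemma 2.2,

$$r(x^k)=\nu_k(1,\sqrt\sigma\,\pi^k),\qquad \tfrac14\le\xi_k\le\nu_k\le1, \tag{3.12}$$

where $\pi^k$ is supported on active indices. There are at most $J$ of these, so $\|\pi^k\|^2\ge1/J$. Therefore

$$\frac1{2J}\le\|a(\pi^k)\|^2\le2.$$

Since $A^Tr(x^k)=\nu_k(\eta,a(\pi^k))$, we obtain

$$p(x^k)=c_k\,(\eta,a(\pi^k)),\qquad c_k=\frac{\nu_k(1+\sigma\|\pi^k\|^2)}{\eta^2+\|a(\pi^k)\|^2}\in\Big[\frac1{12},\,4J\Big].$$

If $k<T$, put $\tau_{kl}=\theta_{kl}c_l$ for $l\le k$. By Assumption 3.1 (i), these numbers satisfy hypothesis (a) of Lemma 3.1. The update (3.1) then gives $y^{k+1}=-a(t^{k+1})$ and (3.11) at time $k+1$. This completes the induction.

By (3.10) and (3.12),

$$\|r(x^k)\|^2\ge\frac1{16}\ge\frac{\sigma}{64H}\cdot\frac{\|A\|^2\|x^0\|^2}{T}.$$

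Finally, $R$, $H$ and $1/\varepsilon$ are bounded by powers of $\Lambda$ whose exponents depend only on $m$, and $\sigma\ge\zeta\varepsilon^{2J+1}$. Hence $\sigma/(64H)\ge c$ and $N=M=n+2\le T/c$ when $C_m$ is large enough. □

**Remark 3.2.** This SFP satisfies a global error bound. Decreasing $s$ by $(\eta s+\max\ell(y))_+/\eta$ produces a solution, while $\|r(x)\|\ge(\eta s+\max\ell(y))_+/\sqrt{1+\sigma}$. Thus $\operatorname{dist}(x,\Gamma)\le(2/\eta)\|r(x)\|$. The associated condition number $\kappa=(2\|A\|/\eta)^2$ is $O(T)$. By (3.12), reducing the residual by a factor of $6$ takes $\Omega(\kappa)$ steps.

An exact line search does not know the optimal value, so its length has to be set in another way. We do this with an auxiliary variable $z$.

**Theorem 3.2.** *For every $T\ge1$ there are $N\le T/c$, a $\mu$-strongly convex function $f:\mathbb R^N\to\mathbb R$ with $L$-Lipschitz gradient and minimizer $0$, and a point $x^0\ne0$, with the following property. We have $L/\mu\le T/c$, and every sequence generated by (1.3) under Assumption 3.1 (ii) satisfies*

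$$\|x^k\|\ge\frac12\|x^0\|,\qquad f(x^k)-f(0)\ge c\,\frac{L\|x^0\|^2}{T},\qquad 0\le k\le T. \tag{3.13}$$

*Proof.* Put $\eta^2=\delta_0^2/(2^{14}J^2m_0)$. Use the construction with $\zeta=\delta\eta^2/3$, $\zeta_0=\delta_0\eta^2/3$ and $H=1$. Then $\varepsilon\le\eta^2/100$. Let $\mu=\sigma/T$.

For $x=(s,y,z)\in\mathbb R\times\mathbb R^{n+1}\times\mathbb R^{n+1}$, define

$$f(x)=\frac\mu2(s^2+\|y\|^2)+\frac12\|z\|^2+\phi(\ell(x)),\qquad \ell_i(x)=\langle a_i,y\rangle-z_i,$$

with $\phi$ as in (2.2). The function $f$ is $\mu$-strongly convex and is minimized at $0$. The linear map $\ell$ has squared norm at most $3$, so we may take $L=7/\sigma$. Let $x^0=(\eta/\mu,-a_0,0)$.

With $\pi=\nabla\phi(\ell(x))$, a gradient step of length $h$ maps $x$ to

$$x(h)=\big((1-h\mu)s,\ (1-h\mu)y-h\,a(\pi),\ (1-h)z+h\pi\big). \tag{3.14}$$

Write $h_j=\theta_jh_j^*$, $\Pi_k=\prod_{j<k}(1-h_j\mu)$ and $Y_k=\|z^k\|^2$. We prove by induction on $k\le T$ the following statements.

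- $h_j\le1/2$ for $j<k$, and $Y_k\le1/(16J)$.
- $s^k=\Pi_k\eta/\mu$ and $y^k=-\Pi_ka(t^k)$, where $t^{j+1}=t^j+(h_j/\Pi_{j+1})\pi^j$ satisfies the hypotheses of Lemma 3.1.
- $z^k\ge0$, and $z_i^k=0$ whenever $t_i^k=0$.

They hold for $k=0$. Assume them up to some $k<T$, and note that $1-\sigma\le\Pi_k\le1$.

*Step 1: the gradient.* The vector $\ell(x^k)/\Pi_k$ is a level vector for $t^k$. By Lemmas 3.1 and 2.3, $\pi^k$ is a probability vector supported on its active indices. In particular, $\|\pi^k\|^2\ge1/J$.

On this support we have $0<\ell_i(x^k)\le\bar b-z_i^k$. Hence $e_k:=\langle\pi^k,z^k\rangle\in[0,\bar b]$. It follows that

$$D:=\|\pi^k-z^k\|^2=\|\pi^k\|^2+Y_k-2e_k\in\Big[\frac3{4J},\,2\Big].$$

*Step 2: the line search.* On $0\le h\le1/2$ we compare $f(x^k(h))$ with

$$\psi(h)=-\eta^2h+\frac12\|z^k+h(\pi^k-z^k)\|^2.$$

The $z$-terms of the two functions agree. The other three terms of $f$ behave as follows.

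- The change in $\frac\mu2s^2$ is $-\Pi_k^2\eta^2(h-\mu h^2/2)$. It differs from $-\eta^2h$ by at most $\sigma$.
- We have $\|y^k\|\le\sum_it_i^k\le2T$, and hence $\|a(\pi^k)+\mu y^k\|\le2$. So $\frac\mu2\|y\|^2$ changes by at most $3\sigma$.
- All entries of $G$ are at least $-\omega$, and the $z$-component of (3.14) is nonnegative. Thus $\ell_i(x^k(h))\le\bar b+\omega$ for all $i$, and $0\le\phi\le2\bar b$ along the segment.

Therefore $f(x^k(h))-\psi(h)$ has oscillation at most $2\bar b+8\sigma\le3\bar b$ on $[0,1/2]$.

The quadratic $\psi$ has second derivative $D$, and its minimizer is

$$\hat h=\frac{\eta^2+Y_k-e_k}{D}\in\Big[0,\frac18\Big].$$

The minimizer $h^*$ of $f(x^k(h))$ on $[0,1/2]$ satisfies $\frac D2(h^*-\hat h)^2\le3\bar b$. By (3.3),

$$|h^*-\hat h|\le\sqrt{8J\bar b}\le\varepsilon^3.$$

In particular $h^*\le1/4$, so $h^*=h_k^*$ by convexity. We conclude that

$$|Dh_k^*-\eta^2-Y_k|\le\frac{\eta^2}{10},\qquad \frac{\eta^2+Y_k}{3}\le h_k^*\le\frac14. \tag{3.15}$$

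Thus $h_k\le1/2$ and $\theta_k\eta^2/3\le h_k/\Pi_{k+1}\le1$. By Assumption 3.1 (ii), hypothesis (a) of Lemma 3.1 continues to hold. Together with (3.14), this proves all the statements at time $k+1$ except the bound on $Y_{k+1}$.

*Step 3: the bound on $Y_{k+1}$.* For $j\le k$, (3.14) and (3.15) give

$$Y_{j+1}-Y_j=h_j\big(2e_j-2Y_j+h_j\|\pi^j-z^j\|^2\big)\le h_j\big(3\eta^2-(2-\theta_j)Y_j\big).$$

So each step increases $Y$ by at most $2\eta^2$.

Suppose that $Y_j\ge1/(32J)$ and $\theta_j\in[\delta_0,2-\delta_0]$. Then $3\eta^2\le\delta_0Y_j/2$ and $h_j\ge\delta_0Y_j/3$. Hence

$$Y_{j+1}-Y_j\le-\frac{\delta_0^2Y_j^2}{6}\le-2m_0\eta^2.$$

Consequently, $Y$ has no net increase over $m_0$ consecutive steps that all start above $1/(32J)$.

Start from the last time at which $Y\le1/(32J)$; such a time exists because $Y_0=0$. Set aside the first step after it, and split the remaining steps into blocks of length $m_0$ and fewer than $m_0$ further steps. This gives

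$$Y_{k+1}\le\frac1{32J}+2m_0\eta^2\le\frac1{16J},$$

and completes the induction.

Now $\|x^k\|\ge(1-\sigma)\eta/\mu$, while $\|x^0\|\le\eta/\mu+1$ and $\eta/\mu\ge100$. This proves the first inequality in (3.13). Since $L/\mu=7T/\sigma^2$, strong convexity gives

$$f(x^k)-f(0)\ge\frac\mu8\|x^0\|^2=\frac{\sigma^2}{56}\cdot\frac{L\|x^0\|^2}{T}.$$

As before, $1/\eta$, $R$ and $1/\varepsilon$ are bounded by powers of $\Lambda$ whose exponents depend only on $m$. Therefore $\sigma^2/56\ge c$ and $N=2n+3\le T/c$ when $C_m$ is large enough. □

Uniformly random parameters are not recurrent with constants independent of $T$. However, (3.2) depends only polynomially on $\delta$, with an exponent independent of $m$, and this is enough.

**Theorem 3.3.** *Let $B,K\ge1$ and $a,\chi>0$. For all sufficiently large $T$, depending only on these constants, there are problems as in Theorems 3.1 and 3.2, with $c$ replaced by $T^{-\chi}$, for which the following hold.*

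(i) *If $\theta_k\in[0,K]$ and*

$$\mathbb P(\theta_k<\lambda\mid\theta_0,\dots,\theta_{k-1})\le B\lambda^a\qquad\text{for all } k \text{ and all } \lambda>0, \tag{3.16}$$

*then (1.2) satisfies (3.9) with probability at least $1-1/T$.*

(ii) *If $\theta_k\in[0,2]$ and (3.16) holds with the event $\{\theta_k<\lambda\}$ replaced by $\{\min(\theta_k,2-\theta_k)<\lambda\}$, then (1.3) satisfies (3.13) with probability at least $1-1/T$.*

*Proof.* Fix an integer $m>4/(a\chi)$, and put

$$\delta=B^{-1/a}(2T^2)^{-1/(am)},\qquad \delta_0=(2B)^{-1/a},\qquad m_0=\lceil\log_2(2T^2)\rceil.$$

By successive conditioning, a given window of $m$ terms lies below $\delta$ with probability at most $1/(2T^2)$. The same bound holds for a window of $m_0$ terms and the threshold $\delta_0$. There are at most $T$ windows of each kind. Hence the relevant part of Assumption 3.1 holds with probability at least $1-1/T$.

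In (3.2) we now have $\Lambda=O(\log^2T)$, and $\delta^2$ is a constant multiple of $T^{-4/(am)}$. So $c\ge T^{-\chi}$ for large $T$, and Theorems 3.1 and 3.2 apply. □

## 4. Examples

We apply the theorems to three families of methods.

**Example 4.1** (Alternated inertia). In Algorithm 1.1, let $C=C_k=X=\mathbb R^N$ and $x^0=x^1$. Describe $Q$ as the zero sublevel set of $\operatorname{dist}(\cdot,Q)$.

Suppose that $r=r(w^k)\ne0$, and put $g=A^Tr$. Then

$$Q_k=\{v:\langle r,v-P_QAw^k\rangle\le0\},\qquad F(w^k)=g.$$

With $\varsigma=(1-\lambda_k\|g\|^2/\|r\|^2)_+$, we obtain

$$(I-P_{Q_k})Ay^k=\varsigma r,\qquad F(y^k)=\varsigma g,\qquad d^k=\lambda_k\varsigma g.$$

The step is defined exactly when $\varsigma>0$, which is always the case if $\lambda_1<\|A\|^{-2}$. Then

$$\rho_kd^k=\rho_k\lambda_kF(y^k)=\Big(\lambda_k+\varsigma\frac{\|r\|^2}{\|g\|^2}\Big)g=p(w^k).$$

So in both versions, $w^1,w^2,\dots$ is generated by (1.2) with relaxation parameters

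$$\gamma,\ (1+\alpha_3)\gamma,\ \gamma,\ (1+\alpha_5)\gamma,\ \dots$$

Each $x^k$ is the last term of such a sequence, obtained for odd $k$ by setting $\alpha_k=0$.

If $-1\le\alpha_k\le\bar\alpha$, then Theorem 3.1 applies with $m=2$ and a constant $c$ depending only on $\gamma$ and $\bar\alpha$. For $\bar\alpha=(2-\gamma)/\gamma$, Lemma 2.1 gives the matching upper bound. This range contains both ranges of inertial parameters in [9]. Hence, on this class of problems, the worst-case order of the best squared residual is exactly $1/T$, however the inertial parameters in that range are selected.

**Example 4.2** (Inertia at every step). Let $x^{-1}=x^0$ and

$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=w^k-\theta_kp(w^k),$$

where $0\le\alpha_k\le\bar\alpha<1$ and $\theta_k\in[0,2]$. Then $\{w^k\}$ has the form (3.1) with

$$\theta_{kk}=(1+\alpha_{k+1})\theta_k,\qquad \theta_{kj}=\theta_j\alpha_{j+1}\cdots\alpha_{k+1}\quad(j<k).$$

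If $\{\theta_k\}$ is $(m,\delta)$-recurrent, Theorem 3.1 applies with $K=2/(1-\bar\alpha)$.

**Example 4.3** (Short steps and random relaxation). Consider any gradient method that takes an exact line search step at least once every $m$ iterations, and otherwise takes nonnegative steps at most twice as long as the exact one. Theorem 3.2 applies with $\delta=1$. Such a method needs $\Omega(\kappa)$ iterations in the worst case, where $\kappa=L/\mu$.

For the method of Raydan and Svaiter [13], take the $\theta_k$ independent and uniform on $(0,2)$. Theorem 3.3 (ii) applies with $a=B=1$. For every $\chi>0$ and all large $T$, there is a function with $\kappa\le T^{1+\chi}$ on which, with probability at least $1-1/T$, the first $T$ iterates stay at least half the initial distance from the minimizer. Nesterov's method for strongly convex functions reduces this distance by any fixed factor in $O(\sqrt\kappa\log\kappa)$ iterations.

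## 5. Conclusion

Bounded recurrent relaxation does not improve the worst-case order of the Polyak-type step for the SFP. The same is true of the exact line search on smooth strongly convex functions, under Assumption 3.1 (ii). In each case one problem defeats all admissible parameter sequences, so the obstruction is not a lack of information about the problem. In particular, no rule for choosing the inertial parameters within the ranges of [9] accelerates Algorithm 1.1 in the worst case.

The constants are very small, so the results concern orders of convergence and do not rule out gains on particular problems. They also do not address asymptotic rates in a fixed dimension. Unbounded relaxation parameters are not covered. Neither are bounded ones with arbitrarily long runs of arbitrarily small values, apart from those in Theorem 3.3. Any acceleration of (1.2) by nonnegative relaxation alone must use one of these two features.
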